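# Weak Learnability on Tuples and the Exact Threshold for Multiclass Boosting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With three or more labels, a learner that beats random guessing cannot in general be boosted. We determine exactly when it can, provided that it also learns tuples of instances whose labels are combined by operations built from a given set $\Phi$. In the noise-free PAC model, for every $\Phi$ and every finite or countable label set, accuracy $\alpha$ can be boosted if and only if $\alpha>1/\sigma_2(\Phi)$. Here $\sigma_2(\Phi)$ measures how many labels the operations can produce from pairs of labels. An analogous threshold governs every list size.

If there are $k\ge3$ labels and $\Phi$ contains all maps of the label set to itself, SAMME's criterion $\alpha>1/k$ suffices exactly when $\Phi$ contains a surjective operation that depends on at least two arguments. If $\Phi$ is a group law, the threshold is the reciprocal of the least order of a nonidentity element, so every positive accuracy suffices in a torsion-free group. If all operations on $k$ labels are available, tuples of length $\log_2(1/\alpha)+O(1)$ suffice, and the numbers of examples and weak-learner calls have no explicit dependence on $k$.

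## CCS CONCEPTS

• **Theory of computation → Boosting**.

## KEYWORDS

Weak Learnability, Boostability, Multiclass Classification, List Learning, Closure Properties

## 1 INTRODUCTION

In binary classification, any advantage over a coin flip that holds under every distribution can be turned into arbitrarily high accuracy [6, 15]. With $k$ labels, the corresponding requirement is accuracy above $1/k$. This is the criterion of SAMME [19].

[12] showed that the criterion is too weak. If a problem uses only two labels, a coin flip between them has accuracy $1/2$ and carries no information. The known remedies change what is asked of the weak learner. [12] give it cost matrices, and [4] give it a list of candidate labels for each instance. Cho, Libgober and Ding [5] impose *iterative weak learnability*, which asks it to beat random guessing on ever smaller sets of labels. Their sufficient condition for this property relies in part on symmetry, that is, closure under maps of the label set.

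This paper keeps SAMME's criterion and asks which closure properties make it sufficient. Symmetry alone does not, because two labels remain at most two after any map. Operations with several arguments behave differently: from several two-valued labels they can form one label with many values. Standard families of concepts are closed under such operations. For example, a function of the outputs of two decision trees is a decision tree on pairs of instances. A weak learner for decision trees is therefore also a weak learner for the problem on pairs.

We find the exact accuracy needed for boosting under an arbitrary set $\Phi$ of operations, in the noise-free PAC model. We attach to $\Phi$ numbers $\sigma_j(\Phi)\ge j$ and prove that

$$\text{accuracy }\alpha\text{ on tuples can be boosted to lists of }\ell\text{ labels}\iff \alpha>\frac1{\sigma_{\ell+1}(\Phi)} .$$

The case $\ell=1$ is strong learning. The central step derives iterative weak learnability from a single accuracy guarantee on tuples.

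The threshold $1/k$ turns out to be common. It holds for almost every binary operation. For a symmetric family, it holds as soon as one surjective operation depends on at least two arguments. As an application, polynomial-time learning with accuracy $1/k+1/\mathrm{poly}$ implies polynomial-time strong learning for decision trees with fixed $k$, and for circuits with any $k$. When the labels form a group, or when all operations on $k$ labels are available, longer tuples let us reach the same threshold with one weak classifier and no reweighting.

The closest earlier result is the case without operations. There $\sigma_j=j$, and our theorem reduces to the equivalence between weak learning and list learning of [4], which [3] extend to general costs. For two labels, [2] use closure under XOR and Yao's XOR lemma to amplify weak learning under the uniform distribution, and [14] use that closure to reduce the number of weak-learner calls. With two labels the threshold is always $1/2$, so the question of locating it does not arise.

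Our proofs use known tools: the hybrid argument [18], the correction procedure of [8, 17], and random linear hashing as in [7]. The theorem with one weak classifier follows the outline of the proof of the XOR lemma in [9].

Section 2 sets up the model. Section 3 introduces weak learnability on tuples and the numbers $\sigma_j$. Section 4 states the characterization and proves necessity. Section 5 constructs the algorithm, and Section 6 gives its guarantees. Section 7 computes the threshold in examples. Section 8 concludes.

## 2 PRELIMINARIES

Let $X$ be a set of instances and $A$ a set of at least two labels. Both are finite or countable, and we write $k=|A|$ when $A$ is finite. A concept class $\mathcal C$ is a set of functions $y:X\to A$. An example is a pair $(x,y(x))$, where $x$ is drawn from a distribution $\mathcal D$ and $y\in\mathcal C$ is unknown. Examples are independent.

A classifier $h$ may be randomized. Its accuracy is $\mathbf P(h(x)=y(x))$, taken over $x\sim\mathcal D$ and the coins of $h$.

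**Definition 2.1.** Let $0<\alpha\le1$. An *$\alpha$-weak learner* for $\mathcal C$ with sample size $m$ receives $m$ examples and, for every $y\in\mathcal C$ and every $\mathcal D$, returns a classifier of accuracy at least $\alpha$ with probability at least $1/2$.

SAMME's criterion is the case $\alpha=1/k+\gamma$ with $\gamma>0$.

**Definition 2.2.** An *$\ell$-list learner* for $\mathcal C$ receives $\epsilon,\delta\in(0,1)$ and a number of examples that depends on neither $y$ nor $\mathcal D$. It returns sets $L(x)\subset A$ of size at most $\ell$ such that, with probability at least $1-\delta$,
$$\mathbf P_{\mathcal D}\big(y(x)\notin L(x)\big)\le\epsilon .$$
A *strong learner* is a $1$-list learner.

We use rejection sampling in the following form. If each attempt is accepted with probability at least $p$, then $\lceil 2m/p\rceil$ attempts give $m$ acceptances with probability at least $1/2$, by Markov's inequality. Given this event, the first $m$ accepted draws are independent and follow the reweighted distribution.

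## 3 WEAK LEARNABILITY ON TUPLES

### 3.1 Operations on Labels

An operation of arity $N$ is a map $f:A^N\to A$. Fix a set $\Phi$ of operations. A *term* is an operation obtained by composing members of $\Phi$ and coordinate projections. The identity is a term. Terms remain terms when we permute variables, identify variables, or add unused variables.

**Definition 3.1.** For an operation $f$ of arity $N$, the *tuple class* $f(\mathcal C)$ has instance space $X^N$ and consists of the concepts
$$f[y](x_1,\dots,x_N)=f\big(y(x_1),\dots,y(x_N)\big),\qquad y\in\mathcal C .$$

Suppose that a family of concepts allows unused input variables and is closed under pointwise application of $\Phi$. Then it contains $f(\mathcal C)$ for every term $f$ whenever it contains $\mathcal C$. For such a family, weak learnability on tuples is part of weak learnability of the family.

**Example 3.2.** Let $A=\{1,2,3\}$, and let $y$ take exactly the values $1$ and $2$, as in the counterexample of [12]. Define $f(a,a)=a$, and let $f(a,a')$ be the third label when $a\ne a'$. A coin flip predicts $y$ with accuracy $1/2$. In contrast, some distribution on pairs makes $f[y]$ uniform on $A$. Under it, a guess that ignores the instances has accuracy only $1/3$.

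### 3.2 Spread

For sets $B_i\subset A$, let $f(B_1,\dots,B_N)$ be the image of $B_1\times\cdots\times B_N$.

**Definition 3.3.** Let $2\le j\le|A|$. A finite list $F$ of terms of common arity $N$ is a *$(j,r)$-witness* if, for all $j$-element sets $B_1,\dots,B_N\subset A$, some $f\in F$ satisfies
$$|f(B_1,\dots,B_N)|\ge r. \tag{1}$$
It has *density* $\beta$ if (1) always holds for at least a fraction $\beta$ of the list. The *spread* $\sigma_j(\Phi)$ is the supremum of the integers $r$ for which a $(j,r)$-witness exists. We put $1/\infty=0$.

Every witness has density $1/|F|$. The identity shows that $\sigma_j\ge j$. With finitely many labels, it is enough to consider one set at a time.

**Lemma 3.4.** *If $A$ is finite, then*
$$\sigma_j(\Phi)=\min_{|B|=j}\ \max_{f\text{ a term}}|f(B,\dots,B)| .$$

*Proof.* Taking all $B_i$ equal shows that $\sigma_j$ is at most the right side. Conversely, choose a maximizing term $f_B$ for each $B$, and pad these terms to a common arity $t$. Among $N=t\binom kj$ sets of size $j$, some set occurs $t$ times. The terms that apply some $f_B$ to $t$ of the $N$ variables therefore form the required witness. □

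**Proposition 3.5.** *Let $A=\{0,\dots,k-1\}$, let $\Phi$ contain all operations, and let $2\le r\le k$. There is a $(2,r)$-witness of arity $\lceil\log_2r\rceil+1$ and density $1/2$.*

*Proof.* Put $t=\lceil\log_2r\rceil$ and write labels as binary vectors. For each choice of matrices $M_1,\dots,M_{t+1}$ over $\mathbb F_2$ with $t$ rows, define
$$f(a_1,\dots,a_{t+1})=\Big(\sum_i M_ia_i\Big)\bmod r, \tag{2}$$
where the sum is computed in $\mathbb F_2^t$ and then read as an integer.

Let $B_i=\{a_i,a_i'\}$. For uniformly random matrices, the $t+1$ vectors $M_i(a_i-a_i')$ are independent and uniform. They lie in a common hyperplane with probability at most $(2^t-1)2^{-t-1}<1/2$. Otherwise the sum takes every value in $\mathbb F_2^t$, and (1) holds. □

## 4 BOOSTABILITY

A boosting theorem bounds the cost of strong learning in terms of the cost of weak learning, uniformly over concept classes.

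**Definition 4.1.** Let $1\le\ell<|A|$. Accuracy $\alpha$ is *$\ell$-boostable under $\Phi$* if there are a finite set $F$ of terms and a function $M$ with the following property. For every $X$ and $\mathcal C$, if each $f(\mathcal C)$ with $f\in F$ has an $\alpha$-weak learner with sample size $m$, then $\mathcal C$ has an $\ell$-list learner with sample size $M(m,\epsilon,\delta)$.

**Theorem 4.2.** *For every $\Phi$, every $1\le\ell<|A|$ and every $0<\alpha\le1$, accuracy $\alpha$ is $\ell$-boostable under $\Phi$ if and only if*
$$\alpha>\frac1{\sigma_{\ell+1}(\Phi)} .$$

Sufficiency follows from Theorem 6.1. We prove necessity here.

**Proposition 4.3.** *If $0<\alpha\le1/\sigma_{\ell+1}(\Phi)$, then $\alpha$ is not $\ell$-boostable under $\Phi$.*

*Proof.* Put $j=\ell+1$ and $\sigma=\sigma_j(\Phi)$, which is finite. Suppose that $F$ and $M$ satisfy Definition 4.1. Put $\epsilon=\delta=1/(5j)$ and choose an integer $n>2M(1,\epsilon,\delta)$.

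Let $F_n$ consist of all terms of arity $n$ of the form $f(a_{i_1},\dots,a_{i_N})$, with $f\in F$ and $i_1,\dots,i_N\le n$. This finite set is not a $(j,\sigma+1)$-witness. Hence there are $j$-element sets $B_1,\dots,B_n$ on whose product every member of $F_n$ takes at most $\sigma$ values.

Let $X=\{1,\dots,n\}$, and let $\mathcal C$ contain every $y$ with $y(x)\in B_x$ for all $x$. For $f\in F$ and a tuple $\mathbf x$, the set $\{f[y](\mathbf x):y\in\mathcal C\}$ has at most $\sigma$ elements. A uniform guess from it has accuracy at least $1/\sigma\ge\alpha$. Thus each $f(\mathcal C)$ has an $\alpha$-weak learner that ignores its examples.

Now let $\mathcal D$ be uniform on $X$, and draw $y$ uniformly from $\mathcal C$. With probability at least $1/2$, a test instance $x$ is absent from the training sample. Its label is then uniform on $B_x$ and independent of the list, which misses it with probability at least $1/j$. The expected error is at least $1/(2j)>\epsilon+\delta$, a contradiction. □

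For finite $A$, one class defeats all terms at once. Take a minimizing set $B$ in Lemma 3.4 and all functions from an infinite $X$ to $B$.

## 5 ALGORITHM CONSTRUCTION

Fix $j=\ell+1$, a $(j,r)$-witness $F$ of arity $N$ and density $\beta$, and an accuracy $\alpha=1/r+\gamma$ with $\gamma>0$. We assume that $\mathcal C$ and each $f(\mathcal C)$ with $f\in F$ have $\alpha$-weak learners with sample size $m$.

### 5.1 Overview

The algorithm maintains a *score vector* $q(x)$ for each instance. This is a finitely supported vector indexed by $A$, with $q_a(x)\ge0$ and $\sum_aq_a(x)\le1$. Let $L_q(x)$ contain the $\ell$ labels with the highest scores, with ties broken in a fixed order. Put
$$\operatorname{err}(q)=\mathbf P_{\mathcal D}\big(y(x)\notin L_q(x)\big).$$

**Definition 5.1.** A *test of width $b$* assigns to each $x$ a finitely supported vector $T(x)\in[-1,1]^A$ with $\|T(x)\|_2^2\le b$. Its *advantage* against $q$ is
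$$\operatorname{adv}(T)=\mathbf E_{\mathcal D}\big[T_{y(x)}(x)-\langle T(x),q(x)\rangle\big].$$

A test with positive advantage indicates a direction in which the scores can be improved. The outer loop, Algorithm 1, applies such corrections. It calls a randomized search procedure that finds a test whenever $\operatorname{err}(q)>\epsilon$.

> **Algorithm 1** Correction Phase
>
> **Input:** a search procedure for tests of width $b$, and parameters $\eta,\rho,\delta$.
>
> Set $q=0$, $R=\lfloor8b/\eta^2\rfloor+1$ and $K=\lceil\rho^{-1}\ln(2R/\delta)\rceil$. Repeat at most $R$ times:
>
> 1. Run the search procedure $K$ times, independently.
> 2. Estimate the advantages of the $K$ tests on $\lceil128\eta^{-2}\ln(4KR/\delta)\rceil$ fresh examples.
> 3. If no estimate reaches $3\eta/4$, stop. Otherwise let $T$ have the largest estimate.
> 4. Put $v(x)=q(x)+\frac{\eta}{2b}T(x)$. Replace $q_a(x)$ by $\max\{v_a(x)-\tau(x),0\}$, where $\tau(x)\ge0$ is the least value that makes the sum at most $1$.
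> 5. Round every score down to a multiple of $\eta^2/(16b)$.
>
> **Output:** $L_q$.

### 5.2 From Tuples to Single Instances

A *simulated example* is a pair $(x,a)$, where $x\sim\mathcal D$ and the label $a$ is drawn with probability $q_a(x)$. With the remaining probability, $a$ is a blank symbol $\bot$.

Consider a statistic $Z$ of $N$ labeled instances, with values in $[-1,1]$. It may use independent coins, and it is zero if any label is $\bot$. We say that $Z$ has width $b$ if, when everything except one label is fixed, at most $b$ values of that label make $Z$ nonzero. Its *gap* is its mean on $N$ true examples minus its mean on $N$ simulated examples.

**Lemma 5.2.** *Suppose that $Z$ has width $b$ and gap at least $\Delta>0$. Draw a position $i$ uniformly. Fix true examples in the earlier positions, simulated examples in the later positions, and the coins of $Z$, all drawn independently. Let $T_a(x)$ be the value of $Z$ with $(x,a)$ in position $i$. Then $T$ has width $b$, and*
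$$\mathbf P\Big(\operatorname{adv}(T)\ge\frac{\Delta}{2N}\Big)\ge\frac{\Delta}{4N}.$$

*Proof.* The width bound is immediate. Let $z_i$ be the mean of $Z$ when the first $i$ examples are true and the others are simulated. Given $i$, the expected advantage is $z_i-z_{i-1}$. Its average over $i$ is $(z_N-z_0)/N\ge\Delta/N$. The claim follows because an advantage never exceeds $2$. □

### 5.3 Iterative Weak Learnability

The next proposition produces an advantage over random guessing within arbitrary sets of $j$ surviving labels. The sets may depend on the instance, as they do in the elimination algorithm of [5]. They are never shown to the weak learner. Put
$$\pi_0=\frac{\beta r}{2j^N},\qquad \Delta=\frac{\gamma\pi_0}{2},\qquad\rho_0=\frac{\beta\Delta}{64N}. \tag{3}$$

**Proposition 5.3.** *Let $y\in\mathcal C$ and let $\mathcal D'$ be any distribution. Suppose that we can evaluate $j$-element sets $B(x)$ that contain $y(x)$ almost surely under $\mathcal D'$. A procedure using at most one weak-learner call and $N\lceil4m/\pi_0\rceil+N$ examples returns numbers $\varphi(x,a)\in[-1,1]$, for $a\in B(x)$, such that with probability at least $\rho_0$,*
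$$\mathbf E_{\mathcal D'}\big[\varphi(x,y(x))-\bar\varphi(x)\big]\ge\frac{\Delta}{2N},\qquad\text{where }\ \bar\varphi(x)=\frac1j\sum_{a\in B(x)}\varphi(x,a). \tag{4}$$

When (4) holds, predicting $a\in B(x)$ with probability $\frac1j+\frac1{2j}(\varphi(x,a)-\bar\varphi(x))$ has accuracy at least $\frac1j+\frac{\Delta}{4Nj}$.

*Proof.* In this proof, instances come from $\mathcal D'$ and simulated labels are uniform on $B(x)$.

Draw $f$ uniformly from $F$, and define
$$G_f=\{\mathbf x\in X^N:\ |f(B(x_1),\dots,B(x_N))|\ge r\}.$$
The probability of $G_f$ is at least $\beta$ on average over $f$. It is therefore at least $\beta/2$ for at least a fraction $\beta/2$ of the list. Suppose that we drew such an $f$.

For $\mathbf x\in G_f$, choose by a fixed rule a set $Q(\mathbf x)\subset\prod_iB(x_i)$ of $r$ label tuples with distinct values under $f$. Let
$$W(\mathbf x,\mathbf a)=\mathbb I[\mathbf x\in G_f,\ \mathbf a\in Q(\mathbf x)].$$
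The simulated mean of $W$ is $\mathbf P(G_f)\,r/j^N\ge\pi_0$. Let $\pi$ be its true mean.

If $\pi\le\pi_0/2$, then $Z=-W$ has gap at least $\pi_0/2\ge\Delta$.

If $\pi>\pi_0/2$, draw $\lceil4m/\pi_0\rceil$ tuples of true examples and keep those with $W=1$. With probability at least $1/2$, we obtain $m$ of them. Labeled by $f$, they are examples of $f[y]$ under a distribution on $X^N$. With probability at least $1/2$, the weak learner then returns $h$ with accuracy at least $1/r+\gamma$ under that distribution. Define
$$Z(\mathbf x,\mathbf a)=W(\mathbf x,\mathbf a)\Big(\mathbb I[h(\mathbf x)=f(\mathbf a)]-\frac1r\Big).$$
Its true mean is at least $\gamma\pi\ge\Delta$. Under simulation, the $r$ members of $Q(\mathbf x)$ are equally likely given $\mathbf x$, and $h(\mathbf x)$ matches at most one of them. The simulated mean is therefore at most zero.

In both cases $Z$ has width $j$ and gap at least $\Delta$. The procedure chooses between the two constructions by a fair coin, applies Lemma 5.2, and sets $\varphi(x,a)=T_a(x)$. It returns zero if sampling fails. It succeeds with probability at least $\frac\beta2\cdot\frac18\cdot\frac{\Delta}{4N}=\rho_0$. □

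### 5.4 Searching for a Test

Put $\theta=\epsilon\alpha/4$. Let $X^+$ be the set of instances at which at least $j$ labels have score at least $\theta$. Let $B(x)$ contain the $j$ labels with the highest scores, and define
$$w(x,a)=\begin{cases}\theta/q_a(x)&\text{if }x\in X^+\text{ and }a\in B(x),\\0&\text{otherwise.}\end{cases}$$
Then $0\le w\le1$. Weighting by $w$ equalizes the scores on $B(x)$.

> **Algorithm 2** Search Phase
>
> Choose one of the following three steps uniformly. Return the zero test if sampling fails.
>
> (a) Keep examples with $x\notin X^+$ and $y(x)\notin L_q(x)$, using rejection sampling with $p=\epsilon/2$. Train the weak learner for $\mathcal C$ on them to obtain $h$. Apply Lemma 5.2, with one position, to
> $$Z(x,a)=\mathbb I[x\notin X^+,\ a\notin L_q(x),\ a=h(x)].$$
>
> (b) Return $T_a(x)=-w(x,a)$.
>
> (c) Accept examples with probability $w(x,y(x))$, using rejection sampling with $p=\theta\epsilon/2$. Run Proposition 5.3 on them. Return
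> $$T_a(x)=\tfrac12\,w(x,a)\big(\varphi(x,a)-\bar\varphi(x)\big)$$
> for $a\in B(x)$, and zero for the other labels.

### 5.5 Final Classifier

To evaluate $L_q$ at a new instance, we replay the accepted updates at that instance. Each test depends only on the instance, its scores at the time of the update, and a stored tuple whose data are computed once. Evaluation therefore takes polynomially many steps in $R$ and $j^N$. The final classifier evaluates weak classifiers on tuples that contain stored examples, so it differs from the weighted vote that SAMME outputs.

## 6 PERFORMANCE

We count as one step an arithmetic operation, a comparison of labels, a random draw, or an evaluation of an operation or a weak classifier. The polynomials in Theorems 6.1 and 6.3 have absolute degrees and coefficients.

**Theorem 6.1.** *Let $F$ be an $(\ell+1,r)$-witness of arity $N$ and density $\beta$. Suppose that $\mathcal C$ and every $f(\mathcal C)$ with $f\in F$ have $(1/r+\gamma)$-weak learners with sample size $m$, where $\gamma>0$. Then Algorithms 1 and 2 give an $\ell$-list learner for $\mathcal C$. Its numbers of examples, weak-learner calls and other steps are polynomial in*
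$$m,\quad 1/\gamma,\quad1/\epsilon,\quad1/\beta,\quad(\ell+1)^N,\quad\log(1/\delta).$$

*Proof.* See Appendix A. □

If $\alpha>1/\sigma_{\ell+1}$, a witness exists for some $r>1/\alpha$. Adding the identity to its terms completes the proof of Theorem 4.2.

**Corollary 6.2.** *Suppose that all operations on $k$ labels are available, and let $\alpha=1/k+\gamma\le1$ with $\gamma>0$. Then $\alpha$ can be boosted to a strong learner using tuples of length at most $\log_2(1/\alpha)+5$. The cost is polynomial in $m,1/\gamma,1/\epsilon$ and $\log(1/\delta)$, independently of $k$. Tuples of length greater than $\log_2(1/\alpha)$ are necessary.*

*Proof.* Apply Proposition 3.5 with $r=\min\{k,\lceil2/\gamma\rceil\}$. Then $\alpha-1/r\ge\gamma/2$ and
$$2^N\le4r\le24/\alpha\le24/\gamma,$$
so Theorem 6.1 gives the upper bounds.

For the last claim, let $\mathcal C$ contain all functions from an infinite $X$ to two fixed labels. This class has no strong learner. Yet an operation of arity $N$ produces at most $2^N$ labels from it, so accuracy $2^{-N}$ requires no examples. □

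With longer tuples, a single weak classifier can replace all the calls.

**Theorem 6.3.** *Let $A$ be a subset of a countable group $G$ whose nonidentity elements all have order at least an integer $P\ge2$. Let $\omega:G\to A$ take each value at most $b$ times. For $\epsilon,\gamma\in(0,1)$, put*
$$N=\Big\lceil\frac{32b^2}{\epsilon\gamma^2}\Big\rceil,\qquad f(a_1,\dots,a_N)=\omega(a_1a_2\cdots a_N).$$
*Fix any $y:X\to A$ and any $\mathcal D$. Given one classifier $h$ with accuracy at least $b/P+\gamma$ for $f[y]$ under $\mathcal D^N$, we can find a classifier with error at most $\epsilon$ for $y$ under $\mathcal D$, with probability at least $1-\delta$.*

*The numbers of examples and steps are polynomial in $b,1/\epsilon,1/\gamma$ and $\log(1/\delta)$. Here group operations, testing membership in $A$, and listing a fiber of $\omega$ also count as steps.*

*Proof.* See Appendix B. □

There are two main cases.

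- **Group labels.** Take $G=A$ and let $\omega$ be the identity. Let $P$ be the least order of a nonidentity element, or a large integer if the group is torsion-free. By Proposition 7.2, this reaches the threshold of Theorem 4.2.
- **$k$ labels with accuracy $1/k+\gamma$.** Choose a prime $P$ between $\max\{k,\lceil2/\gamma\rceil\}$ and twice that number. Take $G=\mathbb Z_P$ and $\omega(g)=g\bmod k$. Then $b=\lceil P/k\rceil=O(1/\gamma)$ and $b/P\le1/k+\gamma/2$.

Theorem 6.3 needs the edge $\gamma$ on tuples whose length depends on $\gamma$. It may therefore not apply if a learner's edge shrinks quickly as the concept grows. In Theorem 6.1, the tuple length depends only on the witness.

[4] show that the best attainable accuracy of a class, when positive, is the reciprocal of an integer. Closure restricts which integers can occur.

**Corollary 6.4.** *Let a collection of concept classes be closed under $\mathcal C\mapsto f(\mathcal C)$ for all terms $f$. Let $\alpha^*$ be the supremum of the accuracies at which all its members are weakly learnable. If $0<\alpha^*<1$, then $\alpha^*=1/\ell$ for an integer $\ell$ with $\sigma_\ell(\Phi)=\ell$.*

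*Proof.* All members are $\ell$-list learnable for some common $\ell\le|A|$. This is trivial for finite $A$, and otherwise follows from Theorem 4.2. Take the least such $\ell$.

Guessing from a list gives $\alpha^*\ge1/\ell$, so $\ell\ge2$. Minimality and Theorem 4.2 give $\alpha^*\le1/\sigma_\ell\le1/\ell$. □

## 7 EXAMPLES

### 7.1 Symmetric Families

Following the symmetry notion of [5], suppose that $\Phi$ contains every map $A\to A$. Call an operation *essential* if it depends on at least two arguments.

**Proposition 7.1.** *Let $A$ be finite, and let $\Phi$ contain all unary operations. Let $r$ be the largest number of values taken by an essential member of $\Phi$, with $r=0$ if there is none. Then $\sigma_j(\Phi)=\max\{j,r\}$.*

*In particular, for $k\ge3$, every accuracy above $1/k$ is $1$-boostable if and only if $\Phi$ contains a surjective essential operation.*

*Proof.* By induction on compositions, each term depends on at most one argument or takes at most $r$ values. This gives the upper bound.

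For the lower bound, assume $r>j$, and let $g\in\Phi$ be essential with $r$ values. We claim that for $2\le s<r$, there are sets $C_i$ of size at most $s$ on whose product $g$ takes at least $s+1$ values. This is a form of Yablonskii's lemma (see [10]), and we include the argument.

We may assume that $g$ depends on its first argument. Choose $z$ such that $g(\cdot,z)$ is not constant.

- If $g(\cdot,z)$ misses some value $g(a,z')$, choose $a'$ with $g(a',z)\ne g(a,z)$.
- Otherwise $g(\cdot,z)$ takes all $r\ge3$ values. Since $g$ is essential, there are $a,z'$ with $g(a,z')\ne g(a,z)$. Choose $a'$ so that $g(a',z)$ differs from both.

In either case, the points $(a,z'),(a,z),(a',z)$ give three values and use at most two labels in each coordinate. Adding a point with a new value enlarges each $C_i$ by at most one. This proves the claim.

Fix $B$ of size $j$. Suppose that a term $t$ takes at least $s$ values on arguments from $B$, where $j\le s<r$. Choose unary maps $\phi_i$ that send its image onto $C_i$. On disjoint sets of variables, the term $g(\phi_1\circ t,\phi_2\circ t,\dots)$ takes at least $s+1$ values. Starting from the identity, we reach $r$ values, and Lemma 3.4 applies. □

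### 7.2 Groups and Idempotent Operations

**Proposition 7.2.** *If $A$ is a group and $\Phi$ consists of its multiplication, then $\sigma_j(\Phi)$ is the least order of a finite subgroup with at least $j$ elements. It is infinite if there is no such subgroup.*

*Proof.* Choosing all $B_i$ inside such a subgroup gives the upper bound.

Let $r$ be an integer no larger than the stated value. For any $j$-element sets $B_1,\dots,B_r$, put $S_i=B_1\cdots B_i$. The sizes $|S_i|$ are nondecreasing. If they increase at every step, then $|S_r|\ge r$.

Otherwise, for some $i$, we have $S_ia=S_ia'$ for all $a,a'\in B_{i+1}$. Then $S_i$ is a union of cosets of the subgroup generated by the elements $a(a')^{-1}$. This subgroup is finite and has at least $j$ elements, so $|S_r|\ge|S_i|\ge r$. Hence the product of $r$ arguments is a $(j,r)$-witness. □

For addition modulo $k$, the threshold for strong learning is thus $1/p$, where $p$ is the least prime factor of $k$. SAMME's criterion suffices exactly when $k$ is prime. For addition of integers, every positive accuracy suffices.

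An operation is *idempotent* if $f(a,\dots,a)=a$ for all $a$.

**Proposition 7.3.** *If $A$ is finite and all members of $\Phi$ are idempotent, then $\sigma_j(\Phi)$ is the least size of a set with at least $j$ labels that is closed under $\Phi$.*

*Proof.* The closure of a set $B$ is the union of the images $t(B,\dots,B)$ over all terms $t$, and all terms are idempotent.

Given terms $t$ and $t'$, apply $t'$ to each row of a matrix of variables and then apply $t$ to the results. Matrices with equal rows give every value of $t'$ on $B$. Matrices with constant rows give every value of $t$ on $B$. Repeating this construction gives one term whose image is the whole closure of $B$. Now use Lemma 3.4. □

The operation in Example 3.2 therefore has threshold $1/3$. Minimum, maximum and median leave the threshold at $1/2$.

Murskii's theorem [13] (see also [1]) states that, for a uniformly random binary operation on $k$ labels, the probability that every idempotent operation is a term tends to $1$ as $k\to\infty$. No proper subset with at least two labels is closed under all idempotent operations. Hence almost every binary operation has threshold $1/k$.

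### 7.3 Decision Trees and Circuits

**Corollary 7.4.** *Consider concepts of size at most $s$ on $\{0,1\}^n$ in either of the following families:*

1. *decision trees with a fixed number $k$ of labels;*
2. *Boolean circuits with output in $\{0,\dots,k-1\}$, with $k$ arbitrary.*

*Suppose that the family has a weak learner with accuracy $1/k+1/\mathrm{poly}(n,s,\log k)$ whose training and prediction take time $\mathrm{poly}(n,s,\log k)$. Then it has a polynomial-time strong learner.*

*Proof.* For trees, use Proposition 3.5 with $r=k$. The arity $N$ is constant. If $y$ has a tree with $s$ leaves, then $f[y]$ has one with at most $s^N$ leaves. Apply Theorem 6.1.

For circuits, the operation (2) gives $f[y]$ a circuit with $Nn$ inputs and size $Ns+O(N^2\log k)$, where $N=O(\log r)$. The weak learner's edge on these circuits is at least $1/\mathrm{poly}(n,s,\log k,\log r)$. We can therefore choose $r\le k$, bounded by $\mathrm{poly}(n,s,\log k)$, such that either $r=k$ or $1/r$ is at most half of this edge. Since $2^N\le4r$, Theorem 6.1 applies.

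In both cases, the rounding in Algorithm 1 keeps all numbers of polynomial length. □

## 8 CONCLUSION

Whether accuracy above $1/k$ can be boosted depends on how concepts may be combined, and the spread determines that dependence exactly. Without operations, the threshold is $1/2$. With a typical binary operation it is $1/k$, and iterative weak learnability follows from SAMME's original criterion on tuples.

Our results concern noise-free labels and require a weak learner for the tuple classes. We have not optimized the polynomial bounds. The optimal number of weak-learner calls for a given set of operations remains to be determined.

## REFERENCES

[1] Clifford Bergman. 2012. *Universal Algebra: Fundamentals and Selected Topics.* CRC Press.

[2] Dan Boneh and Richard J. Lipton. 1993. Amplification of weak learning under the uniform distribution. In *COLT*.

[3] Marco Bressan, Nataly Brukhim, Nicolò Cesa-Bianchi, Emmanuel Esposito, Yishay Mansour, Shay Moran, and Maximilian Thiessen. 2024. Of dice and games: A theory of generalized boosting. arXiv:2412.08012.

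[4] Nataly Brukhim, Amit Daniely, Yishay Mansour, and Shay Moran. 2023. Multiclass boosting: Simple and intuitive weak learning criteria. In *NeurIPS*. arXiv:2307.00642.

[5] In-Koo Cho, Jonathan A. Libgober, and Cheng Ding. 2024. Iterative weak learnability and multiclass AdaBoost. In *KDD*.

[6] Yoav Freund and Robert E. Schapire. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55, 119–139.

[7] Oded Goldreich and Leonid A. Levin. 1989. A hard-core predicate for all one-way functions. In *STOC*.

[8] Úrsula Hébert-Johnson, Michael P. Kim, Omer Reingold, and Guy N. Rothblum. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*.

[9] Russell Impagliazzo. 1995. Hard-core distributions for somewhat hard problems. In *FOCS*.

[10] Dietlinde Lau. 2006. *Function Algebras on Finite Sets.* Springer.

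[11] László Lovász and Miklós Simonovits. 1990. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In *FOCS*.

[12] Indraneel Mukherjee and Robert E. Schapire. 2013. A theory of multiclass boosting. *Journal of Machine Learning Research* 14, 437–497.

[13] V. L. Murskii. 1975. The existence of a finite basis of identities, and other properties of "almost all" finite algebras. *Problemy Kibernetiki* 30, 43–56.

[14] Addison Prairie and Li-Yang Tan. 2026. Boosting with list-decodable codes.

[15] Robert E. Schapire. 1990. The strength of weak learnability. *Machine Learning* 5, 197–227.

[16] Pham H. Tiep and Van H. Vu. 2016. Non-abelian Littlewood–Offord inequalities. *Advances in Mathematics* 302, 1233–1250.

[17] Luca Trevisan, Madhur Tulsiani, and Salil Vadhan. 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*.

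[18] Andrew C. Yao. 1982. Theory and applications of trapdoor functions. In *FOCS*.

[19] Ji Zhu, Hui Zou, Saharon Rosset, and Trevor Hastie. 2009. Multi-class AdaBoost. *Statistics and Its Interface* 2, 349–360.

## A PROOF OF THEOREM 6.1

**Correction Phase.** We first analyze the outer loop.

**Lemma A.1.** *Suppose that the search procedure always returns a test of width $b$. Suppose also that, whenever $\operatorname{err}(q)>\epsilon$, the test has advantage at least $\eta$ with probability at least $\rho$. Then Algorithm 1 ends with $\operatorname{err}(q)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* In a round with $\operatorname{err}(q)>\epsilon$, all $K$ searches fail with probability at most $e^{-\rho K}\le\delta/(2R)$. The variables averaged in step 2 lie in $[-2,2]$. By Hoeffding's inequality, some estimate in a given round errs by more than $\eta/4$ with probability at most $\delta/(2R)$. Assume that neither event occurs in any round.

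Let $e_a$ be the unit vector of label $a$, and define
$$V(q)=\mathbf E_{\mathcal D}\|e_{y(x)}-q(x)\|_2^2 .$$
Initially $V=1$. An accepted test has advantage at least $\eta/2$, so
$$V(v)\le V(q)-\frac\eta b\cdot\frac\eta2+\frac{\eta^2}{4b^2}\cdot b=V(q)-\frac{\eta^2}{4b}.$$

Step 4 is the Euclidean projection onto the convex set of nonnegative vectors with sum at most $1$. This set contains $e_{y(x)}$, so the projection does not increase $V$. Since $\|e_a-q\|_2^2=1-2q_a+\|q\|_2^2$, rounding down increases $V$ by at most $\eta^2/(8b)$.

Each update thus lowers $V$ by at least $\eta^2/(8b)$, and there are fewer than $R$ updates. The algorithm therefore stops in step 3. If $\operatorname{err}(q)$ exceeded $\epsilon$ in that round, some test would have advantage at least $\eta$ and estimate at least $3\eta/4$, a contradiction. □

**Search Phase.** Every test returned by Algorithm 2 has width $j$. Suppose that $\operatorname{err}(q)>\epsilon$, and put $\lambda=\mathbf E_{\mathcal D}\,w(x,y(x))$. There are three cases.

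*Case (a): $\mathcal D(X^+)\le\epsilon/2$.* An example is accepted in step (a) with probability greater than $\epsilon/2$. With probability at least $1/4$, sampling succeeds and $h$ has accuracy at least $\alpha$ on the accepted distribution. The true mean of $Z$ is then at least $\epsilon\alpha/2=2\theta$.

If $x\notin X^+$, every label outside $L_q(x)$ has score below $\theta$. The simulated mean of $Z$ is therefore at most $\theta$. By Lemma 5.2, step (a) returns advantage at least $\theta/2$ with overall probability at least $\theta/16$.

*Case (b): $\mathcal D(X^+)>\epsilon/2$ and $\lambda\le\theta\epsilon/2$.* For $x\in X^+$, we have $\sum_aw(x,a)q_a(x)=j\theta$. The test in step (b) thus has advantage
$$j\theta\,\mathcal D(X^+)-\lambda\ge\theta\epsilon/2 .$$

*Case (c): $\mathcal D(X^+)>\epsilon/2$ and $\lambda>\theta\epsilon/2$.* Sampling in step (c) succeeds with probability at least $1/2$. Accepted instances follow
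$$\mathcal D'(x)=w(x,y(x))\,\mathcal D(x)/\lambda,$$
under which $y(x)\in B(x)$ almost surely. Proposition 5.3 then gives (4) with probability at least $\rho_0$.

For $x\in X^+$,
$$\langle T(x),q(x)\rangle=\frac\theta2\sum_{a\in B(x)}\big(\varphi(x,a)-\bar\varphi(x)\big)=0,$$
and $T(x)=0$ for the other instances. Hence
$$\operatorname{adv}(T)=\frac\lambda2\,\mathbf E_{\mathcal D'}\big[\varphi(x,y(x))-\bar\varphi(x)\big]\ge\frac{\theta\epsilon\Delta}{8N}.$$

**Total Cost.** Since $r\le j^N$, we have $\Delta\le1$. Lemma A.1 therefore applies with
$$b=j,\qquad\eta=\frac{\theta\epsilon\Delta}{8N},\qquad\rho=\frac13\min\Big\{\frac\theta{16},\frac{\rho_0}2\Big\}.$$
By (3) and $\theta\ge\epsilon\gamma/4$, the quantities $1/\eta$ and $1/\rho$ are polynomial in the parameters of the theorem. So are all sampling budgets. Each search makes at most one weak-learner call, and $Q(\mathbf x)$ is found with $j^N$ evaluations of $f$. Each score vector has at most $jR$ nonzero entries and is computed as in Section 5.5. □

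## B PROOF OF THEOREM 6.3

The accuracy assumption implies $b<P$.

**Random Products.** We need an inequality of Littlewood–Offord type (compare [16]). We prove it by the concave-curve method of [11].

**Lemma B.1.** *Fix pairs $(a_i,a_i')$ of elements of $G\cup\{\bot\}$. Call a pair active unless $a_i=a_i'\in G$, and let $t$ be the number of active pairs. Choose one entry of each pair by independent fair coins and multiply the entries in order. The product is $\bot$ if any chosen entry is $\bot$. Then every set of at most $b$ elements of $G$ contains the product with probability at most*
$$\frac bP+b\sqrt{\frac2{t+1}} .$$

*Proof.* Start a simple random walk at $s\in\{0,\dots,P\}$ and stop it at $0$ or $P$. Let $\psi_t(s)$ be the probability that it is not at $0$ at time $t$. Put $\psi_t(s)=1$ for $s>P$. Then
$$\psi_{t+1}(s)=\tfrac12\big(\psi_t(s-1)+\psi_t(s+1)\big)\qquad(0<s<P).$$

Each $\psi_t$ is nondecreasing and concave. To see this, put $d_t(s)=\psi_t(s)-\psi_t(s-1)$ for $1\le s\le P$, with the conventions $d_t(0)=d_t(1)$ and $d_t(P+1)=d_t(P)$. Then
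$$d_{t+1}(s)=\tfrac12\big(d_t(s-1)+d_t(s+1)\big).$$
This recursion preserves nonnegative, nonincreasing sequences, and $d_0$ is such a sequence.

Let $\mu$ be the law of a partial product, restricted to $G$. We claim that after $t$ active pairs, $\mu(S)\le\psi_t(|S|)$ for every finite $S\subset G$. This holds for the empty product, and an inactive pair only translates $\mu$. Consider an active pair $(a,a')$. We may assume that $s=|S|$ satisfies $0<s<P$.

If the pair contains $\bot$, the new mass of $S$ is at most $\psi_t(s)/2\le\psi_{t+1}(s)$.

Otherwise, the sets $Sa^{-1}$ and $S(a')^{-1}$ differ. Equality would make $S$ a union of cosets of a nontrivial cyclic subgroup, forcing $s\ge P$. Their union and intersection thus have sizes $s+e$ and $s-e$ for some $e\ge1$. By concavity, the new mass of $S$ is
$$\tfrac12\big(\mu(Sa^{-1})+\mu(S(a')^{-1})\big)\le\tfrac12\big(\psi_t(s+e)+\psi_t(s-e)\big)\le\psi_{t+1}(s).$$
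This proves the claim.

It remains to bound $\psi_t(b)$. The walk reaches $P$ before $0$ with probability $b/P$. By the reflection principle, the unstopped walk avoids $0$ up to time $t$ with the probability that its displacement lies in $(-b,b]$. That interval contains $b$ integers of the relevant parity, each with probability at most $1/\sqrt t$ when $t\ge1$. Hence $\psi_t(b)\le b/P+b/\sqrt t$, which implies the stated bound. For $t=0$ the bound is trivial. □

**Finding a Test.** Run Algorithm 1 with $\ell=1$, and suppose that $\operatorname{err}(q)>\epsilon$. Whenever the predicted label is wrong, $q_{y(x)}(x)\le1/2$. Therefore
$$\mathbf E\,q_{y(x)}(x)\le1-\epsilon/2 .$$
Put $u=1-\mathbf E\|q(x)\|_2^2$.

If $u\le\epsilon/4$, the test $T=-q$ has width $1$ and advantage
$$\mathbf E\|q(x)\|_2^2-\mathbf E\,q_{y(x)}(x)\ge\epsilon/4 .$$

If $u>\epsilon/4$, consider
$$Z(\mathbf x,\mathbf a)=\mathbb I[h(\mathbf x)=\omega(a_1\cdots a_N)].$$
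It has width $b$, because the product is injective in each argument. Its true mean is at least $b/P+\gamma$.

We can generate each simulated label by drawing two independent simulated labels for the same instance and choosing one with a fair coin. Each position is then active with probability $u$, independently of the others. The number $t$ of active positions is binomial, so
$$\mathbf E\frac1{t+1}\le\frac1{(N+1)u}.$$
Condition on the instances, the pairs and the coins of $h$, and apply Lemma B.1 to $\omega^{-1}(h(\mathbf x))$. By Jensen's inequality, the simulated mean of $Z$ is at most
$$\frac bP+b\sqrt{\frac{2}{(N+1)u}}\le\frac bP+b\sqrt{\frac8{N\epsilon}}\le\frac bP+\frac\gamma2 .$$
The gap is therefore at least $\gamma/2$. Lemma 5.2 gives a test with advantage at least $\gamma/(4N)$ with probability at least $\gamma/(8N)$.

Choose between the two tests by a fair coin. Since $\gamma/(4N)\le\epsilon/4$, Lemma A.1 applies with width $b$, $\eta=\gamma/(4N)$ and $\rho=\gamma/(16N)$. The same classifier $h$ serves in every round, and all examples come from $\mathcal D$. A test built from $Z$ is evaluated by one evaluation of $h$, one listing of a fiber of $\omega$, and $O(b)$ further steps. The stated bounds follow. □
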